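\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{proposition}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Val}{\mathcal{V}}

\title{Counting a neural network hypothesis space one layer at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By treating each hidden layer as a multiset of functions, we give a one-paragraph proof, with an explicit constant, of the theorem of Szymanski, McCane and Albert that a network with hidden layer widths $U_l$ and $W$ parameters taking $V$ values computes $O(V^W/\prod_l U_l!)$ functions.
\end{abstract}

\section{Introduction}

A neural network with $W$ parameters, each restricted to $V$ values, computes at most $V^W$ functions. This estimate is blind to the shape of the network. How much of it is lost by placing many neurons in one layer? \citet{SMA} showed that, whatever the activation function, the estimate can be lowered to $O(V^W/\prod_l U_l!)$, where $U_l$ is the width of hidden layer $l$. The literature offers two routes to the factorials:
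\begin{itemize}
\item let the group of neuron permutations act on the parameter assignments, count its orbits with Burnside's Lemma, express the terms through cycle decompositions and pick out the dominant one, as in the original proof;
\item check that neuron permutations preserve the output of the network, use them to sort every layer by its biases, and count the sorted assignments.
\end{itemize}

The second route is the simplest earlier argument we know of, although the works that use it have other aims. The symmetries, and the restriction to a representative part of weight space, go back to \citet{HN} and \citet{CLH}. \citet{Shen} sorts biases to gain the same factorials in a bound on covering numbers, a result developed further by \citet{DSX}. Closest to the finite setting, \citet[Lemma F.1]{Harel} sort the neurons of a binary threshold network by bias and scaling term and record how often each pair occurs. \citet{BV} also exploit the irrelevance of neuron order, in order to compress networks with discrete weights.

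Both routes begin with parameter assignments and then remove duplicates. In this paper we count the functions that the neurons compute. The proof uses no group, no transformation of the network and no choice of representatives, and its only tool is the formula for the number of multisets. The ingredients are old: multiplying function counts along the layers is standard in capacity bounds \citep[for example,][]{Baldi}, and discounting the order of gates is familiar from Shannon-style circuit counting \citep{Wegener}. Our contribution is to observe that these ideas prove the theorem in a few lines, and with a much smaller constant than sorting by bias gives.

We also show that small refinements of the count reproduce the symbolic totals tabulated by \citet{SMA} and, under a mild condition on the widths, make the constant independent of depth. Neither refinement is needed for the theorem.

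\section{Network and its hypothesis space}

Consider a fully connected network with $U_0=n$ inputs, hidden layers of widths $U_1,\dots,U_L$, one output and an arbitrary activation function $\sigma:\mathbb{R}\to\mathbb{R}$. Starting from $y^{[0]}_j=x_j$, its neurons compute the following functions of $\mathbf{x}\in\mathbb{R}^n$:
\begin{equation}\label{eq_net}
y^{[l]}_i=\sigma\Bigl(w^{[l]}_{i0}+\sum_{j=1}^{U_{l-1}}w^{[l]}_{ij}y^{[l-1]}_j\Bigr),
\qquad
h=w_0+\sum_{j=1}^{U_L}w_jy^{[L]}_j .
\end{equation}
The number of parameters is
\begin{equation}\label{eq_W}
W=\sum_{l=1}^{L}(U_{l-1}+1)U_l+U_L+b,
\end{equation}
where $b=1$ if the output bias $w_0$ is a parameter and $b=0$ if it is held fixed. The parameter count of \citet{SMA} corresponds to $b=0$, and we cover both cases.

Every parameter ranges over a finite set $\Val\subset\mathbb{R}$ of size $V\ge1$. An assignment of values to all the parameters is a \emph{state}, and the \emph{hypothesis space} $\Hyp$ is the set of functions $h$ that arise from some state. We write $\Hyp_{n-U_1-\dots-U_L}$ to display the architecture.

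\section{Layers as multisets}

Think of each layer as offering a \emph{menu} to the next. The items on the menu are the functions that a neuron can build from that layer by picking its weights and bias. Since any weight can be put on any connection, the menu depends only on which functions the layer computes, and how many times each. In other words, it depends on the layer as a multiset. All the neurons of the next layer choose from this one menu, with repeats allowed, and the number of multisets of $U$ items from a menu of $M$ is
\begin{equation}\label{eq_multi}
\binom{M+U-1}{U}=\frac{M^U}{U!}\prod_{j=0}^{U-1}\Bigl(1+\frac jM\Bigr)\le\frac{M^U}{U!}\,e^{\binom U2/M}.
\end{equation}
The binomial coefficient counts the arrangements of $U$ stars and $M-1$ bars, and the inequality is $1+t\le e^t$. Each hidden layer thus contributes one factorial to the denominator.

\begin{restatable}[Size of the Hypothesis Space]{theorem}{mainTheorem}\label{thm_main}
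For every architecture, activation function $\sigma$ and value set $\Val$, with $M_l=V^{U_{l-1}+1}$,
\[
|\Hyp|\;\le\;V^{U_L+b}\prod_{l=1}^{L}\binom{M_l+U_l-1}{U_l}\;\le\;e^{\varepsilon}\,\frac{V^W}{\prod_l U_l!},
\qquad\text{where }\ \varepsilon=\sum_{l=1}^{L}\frac{1}{M_l}\binom{U_l}{2}.
\]
In particular $|\Hyp|=O\bigl(V^W/\prod_l U_l!\bigr)$, and for each architecture the constant $e^\varepsilon$ tends to $1$ as $V\to\infty$.
\end{restatable}

\noindent Appendix~\ref{apx_main} gives the complete proof.

The last sentence of Theorem~\ref{thm_main} is the theorem of \citet{SMA}, with the leading constant that their argument yields. The limit has to be read as one in $V$. (Their proof prints $W$ at this point, a letter that their Table~1 also uses for the number of values.) Indeed, for fixed $V$ no constant can serve all architectures: for $\Hyp_{1-U}$ the expression $V^{3U+b}/U!$ tends to $0$ as $U$ grows, whereas $|\Hyp|\ge1$. Because $\varepsilon$ is explicit, Theorem~\ref{thm_main} does let the architecture vary. For instance, $M_l\ge V^2$ shows that the constant is at most $\sqrt e$ whenever $V^2\ge\sum_{l\ge1}U_l^2$.

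The theorem ignores the fact that a layer with repeated functions offers a shorter menu. Taking this into account gives a supplement for networks that grow while $V$ stays fixed, proved in Appendix~\ref{apx_deep}.

\begin{restatable}[Arbitrary Depth]{proposition}{deepProposition}\label{prop_deep}
Let $V\ge2$ and $L\ge2$, and suppose that $U_l\le(4/3)^{U_{l+1}}$ for $1\le l<L$. Then
\[
|\Hyp|\le e^{\delta}\,\frac{V^W}{\prod_l U_l!},
\qquad\text{where }\ \delta=\frac{1}{V(3V/4)^{U_{L-1}}}\binom{U_L}{2}.
\]
In particular, if all hidden layers have the same width $U\ge7$, then $|\Hyp|\le2V^W/(U!)^L$.
\end{restatable}

\subsection{Symbolic evaluation}

\citet{SMA} enumerated the distinct symbolic outputs of two networks with $W=12$ and $b=0$. The menu count recovers their totals by hand, once each neuron of the last hidden layer is chosen together with its output weight.

For $\Hyp_{1-4}$ we choose four items from a menu of $V^3$. This gives $\binom{V^3+3}{4}$, which is $330$ for $V=2$ and $27405$ for $V=3$.

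For $\Hyp_{1-2-2}$ the first layer takes two different items in $\binom{V^2}{2}$ ways, and then offers a menu of $V^4$. It takes the same item twice in $V^2$ ways, and then offers a menu of $V^2\binom{V+1}{2}$, because the two weights on the repeated item form an unordered pair. The total is
\[
\binom{V^2}{2}\binom{V^4+1}{2}+V^2\binom{V^3(V+1)/2+1}{2},
\]
which is $1128$ for $V=2$ and $132921$ for $V=3$. All four numbers agree with the reported ones.

\subsection{Numerical evaluation}

There are $V^{W-\sum_l U_l}\prod_l\binom{V+U_l-1}{U_l}$ states with sorted biases, where $l$ runs over the hidden layers. Sorting by bias therefore pays a factor $1+j/V$ wherever Theorem~\ref{thm_main} pays $1+j/M_l$. Table~\ref{tbl_bounds} compares the two bounds on the networks above.

\begin{table}[ht]
\centering
\caption{Symbolic totals of \citet{SMA}, the binomial bound of Theorem~\ref{thm_main}, and the number of states with sorted biases.}
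\label{tbl_bounds}
\medskip
\begin{tabular}{|c|l|r|r|r|}
\hline
$V$ & Architecture & Symbolic & Theorem~\ref{thm_main} & Sorted biases\\
\hline
2 & $\Hyp_{1-4}$ & 330 & 560 & 1280\\
2 & $\Hyp_{1-2-2}$ & 1128 & 1440 & 2304\\
\hline
3 & $\Hyp_{1-4}$ & 27405 & 40095 & 98415\\
3 & $\Hyp_{1-2-2}$ & 132921 & 153090 & 236196\\
\hline
\end{tabular}
\end{table}

The gap is far greater in larger networks. For $\Hyp_{20-20-20}$ with $V=2$, the number of sorted states exceeds $V^W/\prod_lU_l!$ by the factor $(21!/2^{20})^2>10^{27}$. In Theorem~\ref{thm_main} we have $\varepsilon=380/2^{21}$, so the factor is below $1.0002$.

\section{Discussion}

The factorials in the bound of Szymanski, McCane and Albert appear because each hidden layer is an unordered selection from a menu set by the layer before it. States with identical neurons, which led the original proof to Burnside's Lemma, are selections with repeats and need no separate treatment. Like the original result, ours are upper bounds, and they do not on their own rank the actual hypothesis spaces of two architectures for a given activation function.

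\begin{thebibliography}{9}

\bibitem[Baldi and Vershynin(2019)]{Baldi}
P.~Baldi and R.~Vershynin. The capacity of feedforward neural networks. \emph{Neural Networks}, 116, 2019. arXiv:1901.00434.

\bibitem[Basu and Varshney(2018)]{BV}
S.~Basu and L.~R. Varshney. Universal and succinct source coding of deep neural networks. arXiv:1804.02800, 2018.

\bibitem[Chen et~al.(1993)]{CLH}
A.~M. Chen, H.~Lu and R.~Hecht-Nielsen. On the geometry of feedforward neural network error surfaces. \emph{Neural Computation}, 5(6), 1993.

\bibitem[Deng et~al.(2026)]{DSX}
R.~Deng, G.~Shen and T.~Xiong. Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300, 2026.

\bibitem[Harel et~al.(2024)]{Harel}
I.~Harel, W.~M. Hoza, G.~Vardi, I.~Evron, N.~Srebro and D.~Soudry. Provable tempered overfitting of minimal nets and typical nets. arXiv:2410.19092, 2024.

\bibitem[Hecht-Nielsen(1990)]{HN}
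R.~Hecht-Nielsen. On the algebraic structure of feedforward network weight spaces. In \emph{Advanced Neural Computers}. Elsevier, 1990.

\bibitem[Shen(2023)]{Shen}
G.~Shen. Exploring the complexity of deep neural networks through functional equivalence. arXiv:2305.11417, 2023.

\bibitem[Szymanski et~al.(2018)]{SMA}
L.~Szymanski, B.~McCane and M.~Albert. The effect of the choice of neural network depth and breadth on the size of its hypothesis space. arXiv:1806.02460, 2018.

\bibitem[Wegener(1987)]{Wegener}
I.~Wegener. \emph{The Complexity of Boolean Functions}. Wiley--Teubner, 1987.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm_main}}\label{apx_main}

\mainTheorem*

\begin{proof}
Let $Y_l$ be the multiset of functions computed by layer $l$, so that $Y_0=\{x_1,\dots,x_n\}$ in every state. Given $Y_{l-1}=\{y_1,\dots,y_{U_{l-1}}\}$, each of the $U_l$ members of $Y_l$ belongs by \eqref{eq_net} to the menu
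\[
A(Y_{l-1})=\Bigl\{\sigma\Bigl(v_0+\sum_{j=1}^{U_{l-1}}v_jy_j\Bigr)\;:\;v_0,\dots,v_{U_{l-1}}\in\Val\Bigr\}.
\]
This set has at most $M_l$ elements, and it does not depend on the order in which the $y_j$ are listed, since every $v_j$ ranges over the same set. So, given $Y_{l-1}$, there are at most $\binom{M_l+U_l-1}{U_l}$ possibilities for $Y_l$. Given $Y_L$, there are likewise at most $V^{U_L+b}$ possibilities for $h$. Multiplying these numbers gives the first inequality. The second follows from \eqref{eq_multi}, because $V^{U_L+b}\prod_lM_l^{U_l}=V^W$ by \eqref{eq_W}. Finally, every $M_l$ tends to infinity with $V$, so $\varepsilon\to0$.
\end{proof}

\section{Proof of Proposition~\ref{prop_deep}}\label{apx_deep}

We keep the notation of Appendix~\ref{apx_main}.

\deepProposition*

\begin{proof}
Put $q=3/4$. If the distinct members of a multiset $Y$ have multiplicities $m_1,m_2,\dots$, let $d(Y)=\sum_i(m_i-1)$. The $m$ weights that a neuron puts on $m$ copies of one function matter only as a multiset. For $V\ge2$ the number of such multisets is
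\[
\binom{V+m-1}{m}=V^m\prod_{j=1}^{m-1}\frac{1+j/V}{1+j}\le V^mq^{m-1}.
\]
Hence $|A(Y_{l-1})|\le M_l\,q^{d(Y_{l-1})}$. We show by downward induction on $l$ that, given $Y_{l-1}$, the number of possible sequences $(Y_l,\dots,Y_L)$ is at most
\begin{equation}\label{eq_ind}
e^{\delta}\,q^{U_l\,d(Y_{l-1})}\prod_{k=l}^{L}\frac{M_k^{U_k}}{U_k!}.
\end{equation}

For $l=L$, let $K=M_L\,q^{d(Y_{L-1})}$. Since $K\ge V(qV)^{U_{L-1}}$, the number of possible $Y_L$ is at most $K(K+1)\cdots(K+U_L-1)/U_L!\le e^\delta K^{U_L}/U_L!$, which is \eqref{eq_ind}.

For $l<L$, the multiplicities of $Y_l$ satisfy $\prod_im_i!\le U_l^{d(Y_l)}\le q^{-U_{l+1}d(Y_l)}$ by the condition on the widths. Summing over all multisets $Y_l$ of $U_l$ items from $A(Y_{l-1})$ and using the multinomial theorem, we get
\[
\sum_{Y_l}q^{U_{l+1}d(Y_l)}\le\sum_{Y_l}\frac1{\prod_im_i!}=\frac{|A(Y_{l-1})|^{U_l}}{U_l!}\le q^{U_l\,d(Y_{l-1})}\frac{M_l^{U_l}}{U_l!}.
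\]
So summing the bound \eqref{eq_ind} for $l+1$ over $Y_l$ gives \eqref{eq_ind} for $l$. Taking $l=1$, where $d(Y_0)=0$, and allowing $V^{U_L+b}$ choices of $h$ proves the first claim.

For equal widths $U\ge7$ we have $U\le(4/3)^U$ and $\delta\le\frac12\binom U2(2/3)^U<0.62<\ln2$. Both hold at $U=7$, and both $U(3/4)^U$ and $\binom U2(2/3)^U$ decrease from there on.
\end{proof}

The number of permutation orbits obeys no such bound. When all hidden widths equal $U\ge2$, a swap of two neurons in any of the layers $2,\dots,L-1$ exchanges $2U+1$ pairs of parameters, and so fixes $V^{W-2U-1}$ states. By Burnside's Lemma the number of orbits is the average number of states fixed by a neuron permutation. It is therefore at least $\bigl(1+(L-2)V^{-2U-1}\bigr)V^W/(U!)^L$, and the first factor is unbounded in $L$.

\end{document}
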